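\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\def\sn{\sum_{i=1}^n}
\def\SLF{\hat{\Sigma}^{\mathrm{LF}}}
\def\Sp{\mathcal{S}_p}
\def\d{\,\mathrm{d}}

\title{A Short Proof of the Convergence Rate for Local Fr\'echet Estimation of Time-Varying Covariance Matrices From Sparse Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cross-sectional studies, each subject contributes one random vector at one random time, and one would like to know how the covariance matrix of this vector changes with time. Petersen, Deoni and M\"uller proposed a local Fr\'echet estimator for this problem and derived the pointwise rate $h^2+(nh)^{-1/2}+q_n$, where $h$ is the bandwidth and $q_n$ is the rate of a preliminary mean estimate. We give a short, self-contained proof. It compares the Fr\'echet criterion at two matrices, the estimate and the target, and then uses a single variance bound for kernel averages. No empirical processes, projections, intermediate estimators or bounds on individual smoothing weights are needed. Two regularity conditions that are tacit in the original statement are made explicit, and we show that the statement is false if either is dropped.
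\end{abstract}

\section{Introduction}

Imaging studies of early brain development often provide just one scan per child. To learn from such data how myelin levels in different brain regions co-vary with age, \citet{pdm} smooth the outer products of estimated residuals by local Fr\'echet regression. The result is a nonnegative definite matrix at every age. Their main theorem gives its pointwise rate of convergence, and our purpose is to prove that theorem by elementary means.

The original proof passes through an oracle estimator that uses the true mean function. The oracle is handled by adapting Theorems 3 and 4 of \citet{pm}, which rest on a smoothed population target and on empirical process theory. The actual estimator is then compared with the oracle through the contraction property of the projection onto the nonnegative definite cone and a bound on the absolute values of the local linear weights.

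Later work offers other ways to treat the oracle. \citet{schotz22} obtains finite-sample bounds for fixed designs by chaining, and \citet{iida} study Hilbert space responses. The entropy-free bounds of \citet{schotz26} and \citet{imkurisu} concern local constant fits, whose weights are nonnegative. Closest to our setting is Section 5 of the revised arXiv version of \citet{pm}, which avoids entropy for closed convex subsets of a Hilbert space; our account of it relies on its authors' summary rather than on its proof. These results are for independent responses, so the second stage, the comparison with the oracle, remains to be added. Related estimators appear in \citet{yin}, \citet{chenleng} and \citet{lin}.

The proof below has only one stage. The estimate minimizes a quadratic criterion over a set containing the target, and this fact alone bounds the error by an explicit expression in five kernel averages. One variance calculation deals with all five. The estimated mean enters as a uniformly small perturbation of the summands. The ingredients are classical. Comparing a least squares criterion at the estimate and at the truth is known as the basic inequality \citep{vdg}. Subtracting the tangent line and reducing to kernel averages is standard in local linear smoothing \citep{fg,tsy}, and \citet{fanyao} do so for squared residuals in the scalar case. Our contribution is to combine these steps so that nothing else is required. In particular, we do not condition on the design, expand the design density or use convexity of the constraint.

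Section~\ref{sec:setting} introduces the estimator, and Section~\ref{sec:theory} contains the theorem and its complete proof. Section~\ref{sec:necessity}, which the proof does not use, justifies our reading of the assumptions.

\section{Smoothing of Raw Covariance Matrices}
\label{sec:setting}

\subsection{Data and Targets}

Let $U_1,\dots,U_n$ be i.i.d.\ mean-square continuous $\mathbb{R}^p$-valued processes on $[0,T]$, and let $X_1,\dots,X_n$ be i.i.d.\ times, independent of the processes. One observes $X_i$ and $Y_i=U_i(X_i)$. The mean and covariance functions are
\[
\mu(y)=E(Y_1\mid X_1=y)=E\,U_1(y),\qquad
\Sigma(y)=\mathrm{Cov}(Y_1\mid X_1=y)=\mathrm{Cov}\,U_1(y).
\]
Given an estimate $\hat\mu$ of $\mu$, put
\[
C_i=(Y_i-\mu(X_i))(Y_i-\mu(X_i))^\top,\qquad
\hat C_i=(Y_i-\hat\mu(X_i))(Y_i-\hat\mu(X_i))^\top ,
\]
so that $E(C_1\mid X_1=y)=\Sigma(y)$. We write $\Sp$ for the set of symmetric nonnegative definite $p\times p$ matrices. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm, which for matrices are those of Frobenius, and $d_F(C,C')=\|C-C'\|$.

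\subsection{The Local Fr\'echet Estimator}

Fix a time $x$, a kernel $K$ and a bandwidth $h$, and let $t_i=(X_i-x)/h$ and $k_i=K(t_i)/(nh)$. For scalars or matrices $Z_1,\dots,Z_n$, define the kernel averages
\[
A_\ell(Z)=\sn k_it_i^\ell Z_i,\qquad s_\ell=A_\ell(1),\qquad \ell=0,1,2.
\]
With $\Delta=s_0s_2-s_1^2$, the local linear weights are $w_i=k_i(s_2-s_1t_i)/\Delta$. Directly from this definition,
\begin{equation}
\label{eq:w}
\sn w_iZ_i=\frac{s_2A_0(Z)-s_1A_1(Z)}{\Delta},\qquad \sn w_i=1,\qquad \sn w_i(X_i-x)=0 .
\end{equation}
The local Fr\'echet estimator is
\[
\SLF(x)=\operatorname*{argmin}_{C\in\Sp}F(C),\qquad F(C)=\sn w_i\|C-\hat C_i\|^2 .
\]
The minimum is attained, because $\Sp$ is closed and $F(C)-\|C\|^2$ is affine in $C$. If $\Delta=0$, the estimator may be defined arbitrarily. The weights displayed in \citet{pdm} are $nw_i$, which give the same minimizer.

\section{Theoretical Results}
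\label{sec:theory}

Let $f_X$ be the density of $X_1$ and $f_U(\cdot,y)$ that of $U_1(y)$. The assumptions are numbered as in \citet{pdm}.
\begin{itemize}
\item[(A1)] $K$ is a symmetric, square integrable probability density whose support is $[-1,1]$.
\item[(A2)] On $[0,T]$, $f_X$ has two continuous derivatives and is bounded away from zero.
\item[(A3)] Almost surely, the path of $U_1$ stays in a fixed ball $B=\{u:\|u\|\le M_1\}$, and $f_U$ is bounded away from zero on $B\times[0,T]$.
\item[(A4)] $f_U$ is continuous on $B\times[0,T]$ and has two continuous derivatives in its time argument on $(0,T)$. The second derivative is bounded on $B\times J$ for each compact $J\subset(0,T)$.
\item[(A5)] For a sequence $q_n\to0$ and each $x$, one has $\sup_{|y-x|\le h}\|\hat\mu(y)-\mu(y)\|=O_p(q_n)$.
\end{itemize}

Two points are spelled out here that the original wording leaves tacit. One is the square integrability in (A1), which holds for every bounded kernel. The other is the bound in (A4), which is automatic if the derivative is understood to be continuous on $B\times(0,T)$. A uniform bound of this kind is part of condition (L1) of \citet{pm}, on which the original proof relies. Section~\ref{sec:necessity} shows that the theorem is false if either point is omitted.

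Assumption (A4) serves only to make $\Sigma$ smooth. As $f_U$ and its second time derivative are bounded on $B\times J$ for compact intervals $J\subset(0,T)$, so is the first, by Taylor's formula. Hence $\int_B uf_U(u,y)\d u$ and $\int_B uu^\top f_U(u,y)\d u$ may be differentiated twice under the integral sign, and for $x\in(0,T)$,
\begin{equation}
\label{eq:taylor}
\Sigma(y)-\Sigma(x)-(y-x)\Sigma'(x)=O\big((y-x)^2\big)\qquad\text{as } y\to x.
\end{equation}

\begin{Theorem}[\citealp{pdm}]
\label{thm}
Suppose that (A1)--(A5) hold, $h\to0$ and $nh\to\infty$. Then, for every $x\in(0,T)$,
\[
d_F\big(\Sigma(x),\SLF(x)\big)=O_p\big(h^2+(nh)^{-1/2}+q_n\big).
\]
\end{Theorem}

\begin{Corollary}[\citealp{pdm}]
\label{cor}
In the setting of Theorem~\ref{thm}, the same rate holds for the Frobenius distance between the correlation matrices of $\Sigma(x)$ and $\SLF(x)$.
\end{Corollary}

For $h\asymp n^{-1/5}$ the rate becomes $n^{-2/5}+q_n$. The corollary is immediate from the theorem: $\Sigma(x)$ has a positive diagonal because $U_1(x)$ has a density, and the passage from covariances to correlations is Lipschitz near such a matrix.

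\begin{proof}[Proof of Theorem~\ref{thm}]
Take $n$ so large that $[x-h,x+h]\subset(0,T)$, and recall that $k_i=0$ unless $|t_i|\le1$. Put
\[
D=\SLF(x)-\Sigma(x),\qquad R_i=C_i-\Sigma(x)-(X_i-x)\Sigma'(x),\qquad \hat R_i=R_i+\hat C_i-C_i .
\]
Suppose that $\Delta>0$. Since $\Sigma(x)\in\Sp$, expanding the squares and using the last two identities in \eqref{eq:w} gives
\[
0\ge F\big(\SLF(x)\big)-F\big(\Sigma(x)\big)=\|D\|^2-2\Big\langle D,\sn w_i\hat R_i\Big\rangle .
\]
By the Cauchy--Schwarz inequality and the first identity in \eqref{eq:w},
\begin{equation}
\label{eq:basic}
\|D\|\le\frac{2}{\Delta}\,\big\|s_2A_0(\hat R)-s_1A_1(\hat R)\big\| .
\end{equation}

Next, let $Z_i$ be a fixed function of $(X_i,Y_i)$ with $\|Z_i\|\le c$, and let $m(y)=E(Z_1\mid X_1=y)$. Then $A_\ell(Z)$ is a sum of $n$ i.i.d.\ terms, so
\[
E\|A_\ell(Z)-EA_\ell(Z)\|^2\le nc^2Ek_1^2=\frac{c^2}{nh}\int K^2(t)f_X(x+ht)\d t=O\Big(\frac1{nh}\Big).
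\]
Writing out the mean, we get from Chebyshev's inequality
\begin{equation}
\label{eq:avg}
A_\ell(Z)=\int_{-1}^1 t^\ell K(t)\,m(x+ht)f_X(x+ht)\d t+O_p\big((nh)^{-1/2}\big).
\end{equation}

With $Z_i=1$, this shows that $s_\ell\to f_X(x)\int t^\ell K(t)\d t$ in probability. So $\Delta$ tends in probability to $f_X(x)^2$ times the variance of the density $K$, which is positive. With $Z_i=R_i$, which is bounded by (A3), we have $m(x+ht)=O(h^2)$ uniformly in $|t|\le1$ by \eqref{eq:taylor}. Hence $A_\ell(R)=O_p(h^2+(nh)^{-1/2})$.

Finally, let $\delta=\sup_{|y-x|\le h}\|\hat\mu(y)-\mu(y)\|$. As $\|Y_i-\mu(X_i)\|\le2M_1$, multiplying out $\hat C_i$ gives $\|\hat C_i-C_i\|\le4M_1\delta+\delta^2$ whenever $k_i\neq0$. By (A5),
\[
\|A_\ell(\hat R)-A_\ell(R)\|\le s_0(4M_1\delta+\delta^2)=O_p(q_n).
\]
Inserting these bounds into \eqref{eq:basic} proves the theorem.
\end{proof}

\begin{Remark}
The set $\Sp$ entered only as a closed set containing $\Sigma(x)$. The same proof thus applies to any minimizer of $F$ over any such set, convex or not, for example under a correctly specified rank constraint or pattern of zeros.
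\end{Remark}

\begin{Remark}
Of (A2)--(A4), the proof uses only that $f_X$ is continuous and positive at $x$, that $Y_1$ is bounded, and \eqref{eq:taylor}. It also covers $x=0$ and $x=T$ whenever \eqref{eq:taylor} holds there with a one-sided derivative. The integrals then extend over half of $[-1,1]$, and the limit of $\Delta$ is still positive by the strict Cauchy--Schwarz inequality.
\end{Remark}

\section{Necessity of the Tacit Conditions}
\label{sec:necessity}

The following result shows that making the two conditions explicit has not weakened the theorem. By part (a), Theorem~\ref{thm} covers exactly those kernels of the original formulation for which the assertion is true.

\begin{Proposition}
Let $K$ be a symmetric probability density with support $[-1,1]$.
\begin{itemize}
\item[(a)] If $\int K^2=\infty$, the conclusion of Theorem~\ref{thm} fails in a model satisfying (A2)--(A5).
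\item[(b)] If $\int K^2<\infty$, it fails in a model satisfying all of (A1)--(A5) except the bound on the second derivative in (A4).
\end{itemize}
\end{Proposition}

\begin{proof}
In both models, $p=T=M_1=1$, $x=1/2$, $X_1$ is uniform, $\hat\mu=\mu=0$ and $\Sigma(x)=1/3$. We take $h=n^{-1/5}$ and $q_n=h^2$, so that the asserted rate is $h^2=(nh)^{-1/2}$. Here $\SLF(x)=\max(1/3+G,0)$ with $G=\sum_i w_i(Y_i^2-1/3)$. The error is therefore at least $\min(|G|,1/3)$, and it suffices to show that $G$ is not $O_p(h^2)$.

(a) Let $U_i$ be constant in time and uniform on $[-1,1]$, and let $K_N=\min(K,N)$. The derivation of \eqref{eq:avg} remains valid with $K_N$ or $K_N^2$ in place of $K$. Replacing $K$ by $K_N$ changes $s_\ell$ by at most $\int(K-K_N)$ in mean absolute value, which tends to zero as $N\to\infty$. Thus we still have $s_\ell\to\int t^\ell K(t)\d t$ in probability. In particular, $s_1/\Delta\to0$ and $s_2/\Delta\to1$, so that with probability tending to one, $w_i\ge k_i/2$ for all $i$. On this event, $W=\sum_i w_i^2$ satisfies
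\[
nhW\ge\frac1{4nh}\sn K_N^2(t_i),
\]
and the right side tends to $\frac14\int K_N^2$ in probability. As $N$ is arbitrary, $nhW\to\infty$ in probability.

Given the $X_i$, the variables $Y_i^2-1/3$ are i.i.d., centered and bounded by one, with variance $v=4/45$. So $G$ has conditional second moment $vW$ and conditional fourth moment at most $3W^2$. The Paley--Zygmund inequality, $P(\xi\ge E\xi/2)\ge(E\xi)^2/(4E\xi^2)$ for $\xi\ge0$, gives
\[
P(G^2\ge vW/2\mid X_1,\dots,X_n)\ge v^2/12 .
\]
Hence $nhG^2$ is not bounded in probability.

(b) Choose a smooth function $\phi$ supported in $[1/2,1]$ with $|\phi|\le1/4$, $\int\phi(z)\d z=\int z^2\phi(z)\d z=0$ and $a=-4\int z\phi(z)\d z\ne0$. This is possible because $1$, $z$ and $z^2$ are linearly independent. For $|u|\le1$ and $r=|y-x|^{1/2}$, set
\[
f_U(u,y)=\frac12+r\,\phi\Big(\frac{1-|u|}{r}\Big),\qquad f_U(u,x)=\frac12 .
\]
This function is continuous, even in $u$ and at least $1/4$. For each $u$ it equals $1/2$ when $y$ is near $x$, so it is smooth in $y$. The substitution $|u|=1-rz$ shows that $f_U(\cdot,y)$ is a probability density with variance
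\[
\Sigma(y)=\frac13+2r^2\int(1-rz)^2\phi(z)\d z=\frac13+a|y-x|^{3/2}.
\]
Evaluating its quantile function at a uniform random variable that does not depend on $y$ yields a bounded continuous process $U_i$ with these marginals. For $Z_i=Y_i^2-1/3$, equation \eqref{eq:avg} reads
\[
A_\ell(Z)=ah^{3/2}\int t^\ell|t|^{3/2}K(t)\d t+O_p(h^2).
\]
By \eqref{eq:w}, $h^{-3/2}G$ tends in probability to $a\int|t|^{3/2}K(t)\d t\neq0$.
\end{proof}

\end{document}
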